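# Graphical Analysis of Cascades with Static Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact Scaled Relative Graph (SRG) of the class of cascades in which $n\ge2$ operators are interleaved with any number of scalar static nonlinearities with slopes in $[0,1]$. Each operator is bounded by a disc in the closed right half plane, and the ratios of radius to centre are assumed to sum to more than one. The phases of the nonlinearities do not add. For output-strict incrementally positive operators, all the nonlinearities together cost at most three further operators. The sharp incremental secant bound is then $\sec^n\frac{\pi}{n+1}$, whereas the product rule gives $\sec^{2n}\frac{\pi}{2n}$ when every link is nonlinear.

## I. Introduction

In a cascade of scalar linear systems, gains multiply and phases add. This rule is behind the secant condition for cyclic feedback systems [3], [4]. The Scaled Relative Graph of Ryu, Hannah and Yin [2] carries the rule over to nonlinear operators. Chaffey, Forni and Sepulchre [1] used it to show that a cascade of $N$ output-strict incrementally positive systems, each with unit parameter, has its SRG in
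$$
\mathcal C_N:=\{z\in\mathbb C : |z|\le\cos^N(|\arg z|/N)\}.
$$
They also showed that the SRG of a saturation fills the disc that bounds a first order lag. In their calculus, a static nonlinearity therefore costs as much phase as a dynamic stage, and no better SRG bound on the nonlinearity itself is available.

Counting a nonlinearity as a stage is also the practice in the synchronization analysis of cyclic oscillators [6]. For unstructured blocks, the count cannot be improved. The secant condition is necessary for diagonal stability [5], and the product of two SRG discs is attained [7]. Yang, Chen and Qiu [8] have recently given necessary and sufficient conditions for cyclic LTI systems whose blocks are described by a variant of the SRG.

For stability of an equilibrium, Arcak and Sontag [5] avoid counting a nonlinearity by a Popov-type argument, but such multipliers do not preserve incremental positivity [9]. It is also known that treating scalar gains pointwise can be less conservative than summing their sector constraints [10], and that componentwise activations admit better Lipschitz bounds [11]. We know of no result that says how much phase several nonlinearities actually contribute to a cascade.

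This paper answers that question. We consider $n\ge2$ blocks bounded by discs in the closed right half plane, whose ratios of radius to centre sum to more than one. Between them we allow any number of componentwise static nonlinearities with slopes in $[0,1]$. Our main result (Theorem 2) gives the SRG of this class exactly, as a region bounded by three explicit arcs and their conjugates. It yields a necessary and sufficient condition for incremental stability of the class in feedback, and the exact worst-case gain (Theorem 3). As in [1], the class is defined without reference to causality.

The mechanism is that a static nonlinearity acts separately at each instant. At any one instant, a worst-case signal needs only one of the nonlinearities, although it uses different ones at different times.

We then specialize to output-strict incrementally positive blocks. With unit parameters, the SRG lies between $\mathcal C_{n+1}$ and $\mathcal C_{n+3}$, whereas the product rule gives $\mathcal C_{2n+1}$. The incremental secant bound becomes $\sec^n\frac{\pi}{n+1}$. This improves on the product rule whenever the loop has three or more nonlinearities, and it is sharp even for causal scalar LTI blocks (with delays) connected by saturations.

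Section II fixes notation. Section III derives a family of circle bounds, and Section IV shows that they are attained. Section V treats feedback. Sections VI and VII contain two examples, and Section VIII lists open questions.

## II. Background and preliminaries

### A. Signals and scaled relative graphs

Fix $d\ge1$, and let $L_2$ be the space of square-integrable signals $\mathbb R_{\ge0}\to\mathbb R^d$. Operators are single-valued maps $L_2\to L_2$. For vectors $x\neq0$ and $y$ in a real Hilbert space, put
$$
z(x,y):=\zeta\big(\|x\|^2,\langle x,y\rangle,\|y\|^2\big),\qquad
\zeta(a,b,c):=\frac{b+j\sqrt{ac-b^2}}{a}.
$$
For real $p,p'$,
$$
|p+p'z(x,y)|=\|px+p'y\|/\|x\|. \tag{1}
$$
The SRG of an operator $H$ consists of the points $z(u-u',Hu-Hu')$, $u\ne u'$, and their conjugates. The SRG of a class is the union of the SRGs of its members. We write $\Delta$ for the difference between two trajectories.

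### B. Cascades

Let $\mathcal D(c,\nu)$ be the class of operators whose SRG lies in the disc with centre $c$ and radius $\nu c$. By (1), this means
$$
\|\Delta y-c\Delta u\|\le\nu c\|\Delta u\|.
$$
The class $\mathcal D(\gamma/2,1)$ consists of the $1/\gamma$-output-strict incrementally positive operators.

Let $\mathcal S$ be the class of operators that apply, to each component of a signal, a function $\mathbb R\to\mathbb R$ which fixes $0$ and has difference quotients in $[0,1]$. The unit saturation, $\operatorname{sat}$, is an example. We study the class $\mathcal L$ of cascades
$$
L=S_nH_nS_{n-1}\cdots S_1H_1S_0,\qquad H_i\in\mathcal D(c_i,\nu_i),\quad S_i\in\mathcal S .
$$
We call $H_i$ a *block* and $S_i$ a *link*. Since $\mathcal S$ contains the identity and is closed under composition, $\mathcal L$ covers any number of nonlinearities in any positions. The following is assumed throughout.

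**Assumption 1.** $n\ge2$, $c_i>0$, $0<\nu_i\le1$, and $\nu_1+\dots+\nu_n>1$.

Scaling $S_n$ shows that $\lambda L\in\mathcal L$ for $\lambda\in[0,1]$. Hence $\operatorname{SRG}(\mathcal L)$ is star-shaped about the origin.

## III. Circle bounds for cascades

### A. Distributing phase among the blocks

For $\theta\in[0,\pi]$, define
$$
g_i:=\arcsin(\nu_i\sin\theta),\qquad G:=\sum_i g_i,\qquad \phi:=G+\theta .
$$
The function $\phi(\theta)$ is concave, with $\phi(0)=0$, $\phi(\pi)=\pi$ and $\phi'(\pi)=1-\sum\nu_i<0$. There is therefore a unique $\theta^\star\in(0,\pi)$ with $\phi(\theta^\star)=\pi$, and $\phi$ is strictly increasing on $[0,\theta^\star]$. On $(0,\theta^\star]$ we have $0<g_i<\pi/2$ and $\theta+g_i<\pi$, because $n\geq 2$.

Put
$$
\sigma:=\sin\theta,\qquad \alpha:=\sin G,\qquad\beta:=\sin\phi,
$$
$$
r_i:=c_i(\cos g_i+\nu_i\cos\theta)=c_i\frac{\sin(\theta+g_i)}{\sigma},\qquad R(\theta):=r_1\cdots r_n .
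$$
The point $r_ie^{jg_i}$ lies on the boundary of the $i$th disc. The extra angle $\theta$ in $\phi$ will account for all the links at once. Finally, let
$$
\tau_\theta:=\frac{\beta}{\alpha+\sigma}=\frac{\cos(\phi/2)}{\cos((G-\theta)/2)}\le1 .
$$

For $0<g<\pi$, define the quadratic form
$$
q_g(v,x):=(\cot g-\cot\theta)v^2-\frac{2vx}{\sin g}+(\cot g+\cot\theta)x^2 .
$$
This is the classical action of a harmonic oscillator over a time $g$, plus a telescoping term. Direct expansion gives three identities:
$$
(r_ix-c_iv)^2-\nu_i^2c_i^2v^2=c_ir_i\sin g_i\;q_{g_i}(v,x), \tag{2}
$$
$$
q_g(a,b)+q_h(b,c)-q_{g+h}(a,c)=\frac{\sin(g+h)}{\sin g\sin h}\Big(b-\frac{a\sin h+c\sin g}{\sin(g+h)}\Big)^2, \tag{3}
$$
$$
q_g\big(\sin\psi,\sin(\psi+g)\big)=\frac{\sin g}{\sigma}\sin(2\psi+g+\theta). \tag{4}
$$

### B. The bounds

Write $v\preceq x$ if $v=kx$ for some $k\in[0,1]$. A *chain* is a list of real numbers $x_0,v_0,\dots,x_n,v_n$ with $v_i\preceq x_i$ for every $i$. It represents the increments entering and leaving the links at one instant.

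**Lemma 1.** *Let $0<\theta<\theta^\star$ and $\tau_\theta\le\tau\le1$. Every chain satisfies*
$$
\sum_{i=1}^nq_{g_i}(v_{i-1},x_i)\ \ge\ P(x_0,v_n),\qquad
P(x,y):=\frac{\beta^2y^2-(\alpha x+\tau\sigma y)^2}{\alpha\beta\sigma}.
$$

The proof is given in the Appendix. If every link is the identity, (3) gives the lower bound $q_G$. For $\tau=1$ we have $P=q_{G+\theta}$, so all the links together add the single angle $\theta$.

**Theorem 1.** *Let $0<\theta<\theta^\star$ and $\tau_\theta\le\tau\le1$. Every $z\in\operatorname{SRG}(\mathcal L)$ satisfies*
$$
\beta|z|\le|\alpha R(\theta)+\tau\sigma z| . \tag{5}
$$

*Proof.* Take two trajectories of $L\in\mathcal L$. Let $x_i$ and $v_i$ be the increments of the input and output of $S_i$, each divided by $r_1\cdots r_i$. Since $H_i\in\mathcal D(c_i,\nu_i)$,
$$
\|r_ix_i-c_iv_{i-1}\|\le\nu_ic_i\|v_{i-1}\|.
$$
By (2), the integral of $q_{g_i}(v_{i-1},x_i)$ over time, summed over components, is nonpositive.

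At almost every instant, each component of these signals forms a chain. Integrating Lemma 1 gives $\beta\|v_n\|\le\|\alpha x_0+\tau\sigma v_n\|$. The corresponding SRG point is $R\,z(x_0,v_n)$, so (5) follows from (1). ∎

The proof applies unchanged to time-varying links. Star-shapedness converts (5) into a bound along rays.

**Lemma 2.** *Let $\theta,\tau$ be as in Theorem 1, and suppose $w\in\mathbb C$ satisfies*
$$
\beta|w|=|\alpha+\tau\sigma w|,\qquad \alpha+\tau\sigma\operatorname{Re}w>0 . \tag{6}
$$
*Then $\lambda R(\theta)w\notin\operatorname{SRG}(\mathcal L)$ for every $\lambda>1$.*

*Proof.* The function $\lambda\mapsto|\alpha/\lambda+\tau\sigma w|^2-\beta^2|w|^2$ vanishes at $1$, with derivative $-2\alpha(\alpha+\tau\sigma\operatorname{Re}w)<0$. Thus $\lambda Rw$ violates (5) for all $\lambda$ slightly greater than $1$. Star-shapedness excludes every larger $\lambda$. ∎

## IV. The scaled relative graph of the cascade

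Define $\theta^\circ\in(0,\theta^\star)$ by $\phi(\theta^\circ)=\pi/2$. Let $\Gamma$ be the curve traced by $R(\theta)w$ along the following three arcs.

On the first two arcs,
$$
w=\zeta\big(1+\cos\phi+\tau^2\sigma^2,\ \ (\cos G+\cos\theta)\cos\phi-\tau\sigma\alpha,\ \ \cos\phi+\cos^2\theta\big). \tag{7}
$$
On the first arc, $\theta$ runs from $0$ to $\theta^\circ$ with $\tau=\tau_\theta$. On the second, $\theta=\theta^\circ$ and $\tau$ runs from $\tau_{\theta^\circ}$ to $1$.

On the third arc, $\tau=1$, $\theta$ runs from $\theta^\circ$ to $\theta^\star$, and
$$
w=\zeta\big(m-\cos(\phi+\theta),\ \ m\cos\phi-\cos\theta,\ \ m-\cos G\big),\qquad
m:=\frac{\beta-\cos\phi\sum_i\tan g_i}{\sigma}. \tag{8}
$$

At $\theta=\theta^\circ$, $\tau=1$, both formulas give $\zeta(1+\sigma^2,-\sigma\cos\theta,\cos^2\theta)$, so the arcs join. The curve starts at $R(0)$ and ends at $-R(\theta^\star)$.

**Theorem 2.** *Under Assumption 1,*
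$$
\operatorname{SRG}(\mathcal L)=\Omega:=\{\lambda z,\ \lambda\bar z : z\in\Gamma,\ 0\le\lambda\le1\}.
$$

We attain $\Gamma$ with piecewise constant signals, as is done for a single nonlinearity in [1].

**Lemma 3.** *Let $X_i,V_i\in\mathbb R^N$, $0\le i\le n$, with $X_0\ne0$. Suppose that each $V_i$ is obtained from $X_i$ by setting some coordinates to zero, and that*
$$
\|X_i-c_iV_{i-1}\|\le\nu_ic_i\|V_{i-1}\|,\qquad 1\le i\le n .
$$
*Then $z(X_0,V_n)\in\operatorname{SRG}(\mathcal L)$.*

*Proof.* Scale all the vectors by one factor so that their entries lie in $[-1,1]$. Identify each vector with a signal whose first component takes these values on $N$ consecutive unit intervals, and which is otherwise zero. Let $b_i$ equal $2$ where $V_i\neq X_i$, and $0$ elsewhere. Then
$$
\operatorname{sat}(b_i+X_i)-\operatorname{sat}(b_i)=V_i .
$$
Take $S_i=\operatorname{sat}$ and
$$
H_i(f):=b_i+M_i\big(f-\operatorname{sat}(b_{i-1})\big),\qquad
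M_if:=c_if+\frac{\langle V_{i-1},f\rangle}{\|V_{i-1}\|^2}(X_i-c_iV_{i-1}),
$$
omitting the last term if $V_{i-1}=0$. Then $H_i\in\mathcal D(c_i,\nu_i)$ and $M_iV_{i-1}=X_i$. Hence $L(b_0+X_0)-L(b_0)=V_n$. ∎

*Proof of Theorem 2.* Suppose we have finitely many chains in which every $v_i$ is either $x_i$ or $0$. Stack them into vectors $x_i,v_i$. Call the family *balanced* if, for each $i$, the numbers $q_{g_i}(v_{i-1},x_i)$ sum to zero over the chains. By (2), Lemma 3 then applies to $X_i=r_1\cdots r_i\,x_i$ and $V_i=r_1\cdots r_i\,v_i$, provided $x_0\neq0$. It gives $R\,z(x_0,v_n)\in\operatorname{SRG}(\mathcal L)$.

Put $T_0=0$ and $T_i=g_1+\dots+g_i$. For $0\le l\le n$, define *chain $l$*, which is cut at link $l$, by
$$
\begin{aligned}
&x_i=v_i=\sin(T_l+\theta-T_i)&&(i<l),\\
&x_l=\sigma,\quad v_l=0,\\
&x_i=v_i=-\sin(T_i-T_l)&&(i>l).
\end{aligned}
$$
By (4), this chain has
$$
q_{g_i}(v_{i-1},x_i)=\frac{\sin g_i}{\sigma}\sin(T_{i-1}+T_i-2T_l\pm\theta), \tag{9}
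$$
with the plus sign for $l<i$ and the minus sign for $l\ge i$.

*The first two arcs.* Let $0<\theta\le\theta^\circ$. We use three chains:

- chain $0$, with $x_0$ changed to $\tau\sigma$;
- chain $n$;
- the uncut chain $x_i=v_i=\sqrt{2\cos\phi}\,\cos(T_i-\phi/2)$.

By (4) and (9), the sum for block $i$ is a multiple of
$$
\operatorname{Im}\Big[e^{j(T_{i-1}+T_i+\theta)}\big(1+e^{-2j\phi}-2e^{-j\phi}\cos\phi\big)\Big]=0 .
$$
The family is therefore balanced. Its endpoints are
$$
x_0=\Big(\tau\sigma,\ \beta,\ \sqrt{2\cos\phi}\cos\tfrac\phi2\Big),\qquad
v_n=\Big(-\alpha,\ 0,\ \sqrt{2\cos\phi}\cos\tfrac{G-\theta}2\Big),
$$
and $z(x_0,v_n)$ is the nonzero number $w$ in (7).

Let $y$ be the last entry of $v_n$. On these arcs either $\tau=\tau_\theta$ or $\cos\phi=0$, so
$$
\alpha x_0+\tau\sigma v_n=\beta\,(0,\alpha,y).
$$
This vector has norm $\beta\|v_n\|$, which proves the equality in (6). Since $\tau\sigma<\beta$ here, that equality implies $\alpha^2+2\alpha\tau\sigma\operatorname{Re}w>0$. The inequality in (6) follows.

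*The third arc.* Let $\theta^\circ\le\theta\le\theta^\star$. Put $h_0=h_{n+1}=\beta$, and $h_i=-\cos\phi\tan g_i$ for $1\le i\le n$. Use every chain $l$, multiplied by $\sqrt{\mu_l}$, where
$$
\mu_l:=\frac{h_l+h_{l+1}}{2\sigma}\ge0 .
$$
Note that $\mu_0>0$ and $\sum_l\mu_l=m$. For $0\le i\le n+1$, let
$$
Z_i:=e^{j\theta}\sum_{l<i}\mu_le^{-2jT_l}+e^{-j\theta}\sum_{l\ge i}\mu_le^{-2jT_l}.
$$
Then
$$
Z_{l+1}-Z_l=j(h_l+h_{l+1})e^{-2jT_l},\qquad Z_{n+1}=e^{2j\theta}Z_0 .
$$
Since $e^{2j\theta}\ne1$, these relations determine the sequence. Substitution shows that it is
$$
Z_0=e^{-j\phi},\qquad
Z_i=\frac{\cos\phi}{\cos g_i}e^{-j(T_{i-1}+T_i)}\ \ (1\le i\le n),\qquad
Z_{n+1}=e^{j(\phi-2G)} .
$$
By (9), the sum for block $i$ is a multiple of $\operatorname{Im}(e^{j(T_{i-1}+T_i)}Z_i)=0$. The family is balanced.

The value of $Z_0$ gives $\sum_l\mu_le^{-2jT_l}=e^{-jG}$. Chain $l$ has endpoints $\sin(T_l+\theta)$ and $-\sin(G-T_l)$, so
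$$
2\|x_0\|^2=m-\cos(\phi+\theta),\quad
2\langle x_0,v_n\rangle=m\cos\phi-\cos\theta,\quad
2\|v_n\|^2=m-\cos G .
$$
Thus $z(x_0,v_n)$ is the number $w$ in (8). Both vectors are nonzero because $\mu_0>0$.

Now let $\theta<\theta^\star$. To check (6), we use the identity
$$
\alpha\sin(T+\theta)-\sigma\sin(G-T)=\beta\sin T . \tag{10}
$$
It gives
$$
2\|\alpha x_0+\sigma v_n\|^2=\beta^2(m-\cos G)=2\beta^2\|v_n\|^2,
$$
$$
2\langle x_0,\alpha x_0+\sigma v_n\rangle=\beta(m\cos\theta-\cos\phi)
=\frac\beta\sigma\Big(\alpha-\cos\phi\cos\theta\sum_i\tan g_i\Big).
$$
If $\theta\le\pi/2$, the last expression is positive because $\cos\phi\le0$. If $\theta>\pi/2$, then $G<\pi-\theta<\pi/2$. Hence $|\cos\theta|<\cos G$ and $\sum\tan g_i\le\tan G$, and the expression is again positive. So (6) holds.

*The endpoints.* The point $R(0)=\prod c_i(1+\nu_i)$ is attained by constant gains, and it bounds the incremental gain of every cascade in $\mathcal L$.

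On the negative axis, $w=-\alpha/(\beta+\sigma)$ satisfies (6) with $\tau=1$, and tends to $-1$ as $\theta\uparrow\theta^\star$. By Lemma 2, the SRG contains no real point below $-R(\theta^\star)$.

*Conclusion.* Every point of $\Gamma$ belongs to the SRG and, by Lemma 2 and the preceding step, is the furthest point of the SRG on its ray. The curve $\Gamma$ is continuous, avoids $0$, and joins the positive to the negative axis in the closed upper half plane. It therefore meets every ray in that half plane. Star-shapedness and conjugate symmetry complete the proof. ∎

*Remark 1.* The blocks in Lemma 3 need not be causal. If $d\ge n+1$, the chains can instead be placed in different components. The blocks are then constant matrices and the links are coordinate projections. For such $d$, Theorem 2 also holds within the class of causal, time-invariant cascades.

## V. Feedback analysis

We close the loop and allow an input at every stage:
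$$
e_0=u_0-S_n(e_n),\qquad e_i=u_i+H_iS_{i-1}(e_{i-1}),\quad1\le i\le n . \tag{11}
$$
The loop is *incrementally stable* if every $u\in L_2^{n+1}$ gives a unique solution $e\in L_2^{n+1}$, and $u\mapsto e$ has finite incremental gain.

**Theorem 3.** *Under Assumption 1, the loop (11) is incrementally stable for all $H_i\in\mathcal D(c_i,\nu_i)$ and $S_i\in\mathcal S$ if and only if*
$$
R(\theta^\star)<1 .
$$
*In that case, the largest incremental gain from $u_0$ to $e_0$ over the class is exactly $1/\operatorname{dist}(-1,\Omega)$.*

*Proof.* If $R(\theta^\star)\ge1$, then $-1\in\Omega$. Hence $I+L$ fails to be injective for some $L\in\mathcal L$, and solutions are not unique.

Suppose $R(\theta^\star)<1$. Since $\Omega$ is compact, $\delta:=\operatorname{dist}(-1,\Omega)>0$. Fix $u_1,\dots,u_n$ and absorb them into the blocks. The loop becomes $(I+L)e_0=u_0$ with $L\in\mathcal L$. By (1),
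$$
\|(I+\lambda L)e-(I+\lambda L)e'\|\ge\delta\|e-e'\|,\qquad 0\le\lambda\le1 .
$$
We now use the homotopy argument of [12]. If $I+\lambda L$ is onto, the contraction mapping theorem shows that $I+\lambda'L$ is onto whenever $|\lambda'-\lambda|R(0)<\delta$. Finitely many steps from $\lambda=0$ show that $I+L$ is bijective, and its inverse has incremental gain at most $1/\delta$.

Changing $u_1,\dots,u_n$ changes $L(e)$ by at most a constant times $\sum\|\Delta u_i\|$, uniformly in $e$. So $e_0$, and then each $e_i$, is Lipschitz in $u$. The gain $1/\delta$ is attained because the point of $\Omega$ nearest to $-1$ belongs to the SRG of some cascade. ∎

*Remark 2.* The angle $\theta^\star$ can be read from a drawing. Inscribe a convex polygon with sides $1,\nu_1,\dots,\nu_n$ in a circle. Its vertices divide the circle into arcs of angles $2\theta^\star,2g_1,\dots,2g_n$. Each block supplies one side, and all the links together supply the side of length $1$. The condition $\sum\nu_i>1$ says that this polygon exists.

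## VI. Example 1: output-strict incrementally positive blocks

Let $H_i\in\mathcal D(\gamma_i/2,1)$, with $n\ge2$. Assumption 1 then holds, and
$$
\theta^\star=\frac{\pi}{n+1},\qquad g_i=\theta,\qquad R(\theta)=\gamma_1\cdots\gamma_n\cos^n\theta\qquad(0\le\theta\le\theta^\star).
$$
The product of the $\gamma_i$ only scales $\Omega$, so we first normalize it.

**Corollary 1.** *Let $\gamma_i=1$ for all $i$. Then:*

1. *$\mathcal C_{n+1}\subseteq\Omega\subseteq\{z:|z|\le\cos^n(|\arg z|/(n+1))\}\subseteq\mathcal C_{n+3}$. In general, $n+3$ cannot be replaced by $n+2$.*
2. *The shortage of incremental positivity, $-\min_{z\in\Omega}\operatorname{Re}z$, equals $\cos^{n+1}\frac{\pi}{n+2}$.*
3. *$\Omega$ lies in the disc with diameter $[-\frac n{n+2},1]$.*

*Proof.* 1) For $0\le\psi\le\pi/(n+1)$, put
$$
a_k=\cos^k\psi\,\big(\cos(k-1)\psi,\ \sin(k-1)\psi\big),\qquad0\le k\le n+1 .
$$
Each $a_k$, $k\geq1$, is an orthogonal projection of $a_{k-1}$, and $a_1$ is obtained by setting the second coordinate of $a_0$ to zero. Apply Lemma 3 with $X_0=a_0$, $V_0=a_1$, and $X_i=V_i=a_{i+1}$ for $i\ge1$. This gives the point $e^{j(n+1)\psi}\cos^{n+1}\psi$, and proves the first inclusion.

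Since $\alpha+\sigma e^{j\phi}=\beta e^{j\theta}$, the number $w=e^{j\phi}$ satisfies (6) with $\tau=1$. Lemma 2 and the endpoints of $\Gamma$ give the second inclusion.

The series for $-\log\cos x$ has positive coefficients in the powers $x^{2k}$, $k\ge1$. The third inclusion therefore follows from
$$
\frac{n}{(n+1)^{2k}}>\frac{n+3}{(n+3)^{2k}},
$$
which holds because $n(n+3)>(n+1)^2$.

For $n=3$ we have $R(\theta^\star)=2^{-3/2}>0.35>\cos^5(\pi/5)$, so $\Omega\not\subseteq\mathcal C_5$.

2) At $\theta=\pi/(n+2)$ and $\tau=1$, we have $\beta=\sigma$ and $\alpha=\sin2\theta$. Then (5) reads $\operatorname{Re}z\ge-\cos^{n+1}\theta$. The point of the third arc with this $\theta$ gives equality.

3) Put $\tau=1$ in (5), divide by $\theta$, and let $\theta\downarrow0$. The result is $(n+1)|z|\le|n+z|$, which is the stated disc. ∎

In the language of optimization, part 3 says that every such cascade is $\frac{n+1}{n+2}$-averaged. This is the standard constant for $n+1$ firmly nonexpansive factors [13], although the cascade has $2n+1$ of them.

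Theorem 3 now takes the following form.

**Corollary 2.** *The loop (11) is incrementally stable for all $H_i\in\mathcal D(\gamma_i/2,1)$ and $S_i\in\mathcal S$ if and only if*
$$
\gamma_1\cdots\gamma_n<\sec^n\frac{\pi}{n+1}. \tag{12}
$$

With $k$ nonlinearities in the loop, the incremental secant condition of [1], [4] has the bound $\sec^{n+k}\frac\pi{n+k}$. The series comparison above shows that (12) is strictly less restrictive for every $k\ge3$. Compared with the bound for $k=1$, all further nonlinearities together cost a factor of $\cos\frac\pi{n+1}$. This constant is familiar as the numerical radius of the nilpotent $n\times n$ Jordan block [14], which is a cycle with one link cut.

We next show that, even for scalar signals, the necessity of (12) does not depend on noncausal or nonlinear blocks.

**Theorem 4.** *Let $d=1$ and $n\ge2$, and suppose (12) fails. There are causal, stable LTI blocks $H_i\in\mathcal D(\gamma_i/2,1)$ for which the loop (11), with every $S_i=\operatorname{sat}$, is not incrementally stable. They may be taken to be positive multiples of*
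$$
F(s)=\frac{1+e^{-s}}{1+ae^{-s}},\qquad a=2\cos\frac{\pi}{n+1}-1 .
$$

*Proof.* Put $\theta=\pi/(n+1)$. Since $0\le a<1$, $F$ is causal and stable. Moreover,
$$
2F(s)\cos\theta-1=\frac{a+e^{-s}}{1+ae^{-s}}
$$
is all-pass, so $F\cos\theta\in\mathcal D(1/2,1)$. Choose $0<\gamma_i'\le\gamma_i$ with product $\sec^n\theta$, and set
$$
H_i=\gamma_i'F\cos\theta,\qquad \rho_i=\gamma_1'\cdots\gamma_i'\cos^i\theta .
$$
Then $H_i\in\mathcal D(\gamma_i/2,1)$ and $\rho_0=\rho_n=1$.

Define $\xi:\mathbb Z\to\mathbb R$ by $\xi(k)=\sin k\theta$ for $1\le k\le n$, and $\xi(k+n)=-\xi(k)$. Let $\eta(k)=0$ if $n$ divides $k$, and $\eta(k)=\xi(k)$ otherwise. Then
$$
\xi(k+1)-a\xi(k)=\eta(k)-\eta(k-1). \tag{13}
$$
For $1\le k<n$ this is the recurrence for sines. For $k=n$ both sides equal $-\sin2\theta$. Antiperiodicity gives the remaining cases.

Fix an integer $N\ge1$. Define signals which vanish outside $[0,N)$, and on that interval equal
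$$
x_i(t)=(-1)^{\lfloor t\rfloor}\xi(\lfloor t\rfloor+i)\ \ (0\le i\le n),\qquad
v_i(t)=(-1)^{\lfloor t\rfloor}\eta(\lfloor t\rfloor+i)\ \ (0\le i<n).
$$
Put $v_n=x_n=-x_0$. By (13),
$$
x_i(t)+ax_i(t-1)=v_{i-1}(t)+v_{i-1}(t-1),
$$
except on $[0,1)\cup[N,N+1)$, where the error is at most $2$. Consequently
$$
\|x_i-Fv_{i-1}\|\le2\sqrt2/(1-a).
$$

Let $b_i$ equal $2$ where $v_i\ne x_i$, and $0$ elsewhere. Fix $\epsilon>0$ with $\epsilon\rho_i\le1$ for all $i$. The signals $e_i=b_i$ and $e_i'=b_i+\epsilon\rho_ix_i$ each solve (11) for suitable inputs in $L_2$. Their increments satisfy
$$
\Delta u_0=0,\qquad \Delta u_i=\epsilon\rho_i(x_i-Fv_{i-1}),\qquad\|\Delta e_0\|\ge\epsilon\sqrt N\sin\theta .
$$
As $N\to\infty$, the input increments stay bounded and $\|\Delta e_0\|$ does not. ∎

The destabilizing increment is a wave travelling around the loop. Exactly one link is saturated at each instant of $[0,N)$.

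## VII. Example 2: cyclic reaction networks

Consider the system
$$
\dot p_i=-f_i(p_i)+s_i(p_{i-1}),\quad p_i(0)=0\quad(1\le i\le n),\qquad p_0=u-p_n .
$$
Suppose that $f_i(0)=s_i(0)=0$, that $f_i$ is locally Lipschitz with slopes at least $a_i>0$, and that $s_i$ has slopes in $[0,b_i]$, where $b_i>0$.

Then $s_i/b_i$ defines a member of $\mathcal S$. For the block $\dot p=-f_i(p)+b_iv$, multiplying the incremental equation by $\Delta p$ and integrating gives
$$
a_i\|\Delta p\|^2\le b_i\langle\Delta v,\Delta p\rangle .
$$
Corollary 2 therefore guarantees incremental stability when $\prod(b_i/a_i)<\sec^n\frac\pi{n+1}$.

The table compares this bound with the product rule. It also lists the value at which the linear system with equal rates $a_i$ loses stability [3], which no valid bound can exceed.

| $n$ | product rule, $\sec^{2n}\frac\pi{2n}$ | Corollary 2, $\sec^n\frac\pi{n+1}$ | linear limit, $\sec^n\frac\pi n$ |
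|---|---|---|---|
| 3 | 2.370 | 2.828 | 8.000 |
| 5 | 1.652 | 2.053 | 2.885 |
| 10 | 1.281 | 1.512 | 1.652 |
| 20 | 1.131 | 1.252 | 1.281 |

The logarithms of the three bounds are asymptotic to $\pi^2/4n$, $\pi^2/2n$ and $\pi^2/2n$. Measured in decibels, the product rule certifies half of the available loop gain of a long cycle. Corollary 2 certifies a fraction that tends to one.

## VIII. Conclusions

Under Assumption 1, we have found the exact SRG, stability condition and worst-case sensitivity gain for cascades of disc-bounded blocks and componentwise static nonlinearities. A saturation fills its SRG disc, but several saturations in one cascade do not in general fill the product of their discs.

Several cases remain open. Theorem 2 does not cover narrow discs with $\sum\nu_i\le1$, or discs that extend into the left half plane. When the nonlinearities are confined to prescribed links, or have slopes bounded away from zero, it gives an outer bound which need not be exact.

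A further question concerns the order of the blocks. Those in Theorem 4 contain delays. For the first order stages of Section VII, we have shown only that the best constant lies between $\sec^n\frac\pi{n+1}$ and $\sec^n\frac\pi n$.

## Appendix: Proof of Lemma 1

The proof has two parts. We first reduce the chain to one in which at most one link acts, and then check that case. We use only that the $g_i$ are positive and $G+\theta<\pi$, so blocks may be merged along the way.

Two properties of $q_g$ are needed. Its determinant is $-1/\sigma^2$, so it is indefinite. If $g+\theta<\pi$, the coefficient $\cot g+\cot\theta$ of the square of its second argument is positive.

*Reduction to one active link.* Let $g+\theta<\pi$, and fix real numbers $a,a'$. We claim that the minimum of $q_g(b,c)$ subject to
$$
b\preceq a,\qquad a'\preceq c
$$
is attained with $b=a$ or $c=a'$.

The variable $b$ ranges over a compact interval. The variable $c$ ranges over a closed half line ending at $a'$, or over $\mathbb R$ if $a'=0$. A minimizer exists because the coefficient of $c^2$ is positive. An indefinite form has no interior local minimum, so $b=a$, $c=a'$ or $b=0$. If $b=0$, the form is a positive multiple of $c^2$, and minimality forces $c=a'$. This proves the claim.

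Call link $i$ *active* if $v_i\ne x_i$, and let $l<l'$ be successive active links. By (3), we may replace the terms between them by $q_g(v_l,x_{l'})$, with $g=g_{l+1}+\dots+g_{l'}$, without increasing the sum. Apply the claim with $a=x_l$ and $a'=v_{l'}$. It makes one of the two links inactive, again without increasing the sum. Neither step changes $G$ or the endpoints $x:=x_0$ and $y:=v_n$.

We repeat until at most one link is active, and use (3) on each side of it. It remains to prove that
$$
J:=q_{G_1}(x,a)+q_{G_2}(b,y)-P(x,y)\ge0
$$
whenever $b\preceq a$, $G_1,G_2\geq0$ and $G_1+G_2=G$. If $G_1=0$, the first term is absent and $a=x$. If $G_2=0$, the second term is absent and $b=y$.

*One active link.* Write $J=J_1+J_2+2\tau xy/\beta$, where
$$
J_1=q_{G_1}(x,a)+(\cot\theta-\cot\phi)x^2,
$$
$$
J_2=q_{G_2}(b,y)-\Big(\cot\theta+\cot G-\frac{\tau^2\sigma}{\alpha\beta}\Big)y^2 .
$$
Minimizing over $a$ gives
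$$
J_1\ge\big(\cot(G_1+\theta)-\cot\phi\big)x^2=\frac{\sin G_2}{\beta\sin(G_1+\theta)}\,x^2\ge0 . \tag{14}
$$
This also holds when $G_1=0$.

*Case 1: $b=a$.* By (3),
$$
J\ge q_G(x,y)-P(x,y)=\frac{\sigma(x^2+\tau^2y^2)-2(\beta-\tau\alpha)xy}{\alpha\beta}.
$$
This is nonnegative if $|\beta-\tau\alpha|\le\tau\sigma$. One side of that inequality is $\tau\ge\tau_\theta$. The other follows from $\tau\le1$ and $\alpha\le\beta+\sigma$.

*Case 2: $b=0$.* If $G_2=0$, then $y=0$ and $J=J_1\ge0$. Otherwise, $\tau\le1$ and (10) give
$$
J_2=\frac{\beta\sin G_1+\tau^2\sigma\sin G_2}{\alpha\beta\sin G_2}\,y^2
\ \ge\ \frac{\tau^2\sin(G_1+\theta)}{\beta\sin G_2}\,y^2 .
$$
The product of this coefficient and the one in (14) is $\tau^2/\beta^2$. Hence $J_1+J_2\ge2\tau|xy|/\beta$, and $J\ge0$.

*Case 3: $b=ka$ with $a\ne0$ and $0<k<1$.* Changing all signs if necessary, assume $a>0$. There are three possibilities.

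- If $xy\ge0$, replace $(b,y)$ by $(a,y/k)$. The resulting value $J'$ is nonnegative by Case 1. By (14),
$$
J\ge k^2J_1+J_2+2k\tau xy/\beta=k^2J'\ge0 .
$$
- If $x<0<y$, then $G_1>0$ and $q_{G_1}(x,\cdot)$ is increasing on $[0,\infty)$. Lowering $a$ to $b$ decreases $J$ and leads to Case 1.
- If $y<0<x$, then $G_2>0$ and $q_{G_2}(\cdot,y)$ has a positive linear coefficient. It is therefore increasing or concave on $[0,a]$, and attains its minimum at an endpoint. Moving $b$ to that endpoint leads to Case 1 or Case 2.

Thus $J\ge0$ in every case. ∎

## References

[1] T. Chaffey, F. Forni and R. Sepulchre, "Graphical nonlinear system analysis," *IEEE Trans. Autom. Control*, vol. 68, 2023. arXiv:2107.11272.

[2] E. K. Ryu, R. Hannah and W. Yin, "Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry," *Math. Program.*, vol. 194, 2022.

[3] J. J. Tyson and H. G. Othmer, "The dynamics of feedback control circuits in biochemical pathways," *Prog. Theor. Biol.*, vol. 5, 1978.

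[4] E. D. Sontag, "Passivity gains and the 'secant condition' for stability," *Syst. Control Lett.*, vol. 55, 2006.

[5] M. Arcak and E. D. Sontag, "Diagonal stability of a class of cyclic systems and its connection with the secant criterion," *Automatica*, vol. 42, 2006.

[6] G.-B. Stan, A. Hamadeh, R. Sepulchre and J. Gonçalves, "Output synchronization in networks of cyclic biochemical oscillators," in *Proc. American Control Conf.*, 2007.

[7] X. Huang, E. K. Ryu and W. Yin, "Tight coefficients of averaged operators via scaled relative graph," *J. Math. Anal. Appl.*, vol. 490, 2020.

[8] X. Yang, W. Chen and L. Qiu, "The θ-symmetric SRG with applications to stability of cactus dynamic networks," arXiv:2608.12591, 2026.

[9] V. V. Kulkarni and M. G. Safonov, "Incremental positivity nonpreservation by stability multipliers," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[10] S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

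[11] P. L. Combettes and J.-C. Pesquet, "Lipschitz certificates for layered network structures driven by averaged activation operators," *SIAM J. Math. Data Sci.*, vol. 2, 2020.

[12] T. Chaffey, A. Kharitenko, F. Forni and R. Sepulchre, "A homotopy theorem for incremental stability," arXiv:2412.01580, 2024.

[13] P. L. Combettes and I. Yamada, "Compositions and convex combinations of averaged nonexpansive operators," *J. Math. Anal. Appl.*, vol. 425, 2015.

[14] U. Haagerup and P. de la Harpe, "The numerical radius of a nilpotent operator on a Hilbert space," *Proc. Amer. Math. Soc.*, vol. 115, 1992.
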